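\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newcommand{\Atld}{\widetilde{A}}
\newcommand{\Etld}{\widetilde{E}}
\newcommand{\Rhat}{\widehat{R}}
\newcommand{\gam}{\tilde{\gamma}_{mn}^f}

\begin{document}
\title{A Short Proof of the Condition Number Bound for QR-Preconditioned Weighted Least Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\paragraph{Abstract}
A full rank weighted least squares problem $\min_x\|D^{1/2}(b-Ax)\|_2$ can be solved by iterative refinement on an augmented system, with a left preconditioner built from low precision QR factors of $A$. Carson and Oktay gave a first-order bound on the condition number of the preconditioned matrix, by inverting the preconditioner explicitly and estimating four blocks in terms of a weighted pseudoinverse. In this paper, we replace that computation by one inequality for two vectors. The argument neglects no terms and applies whenever the computed triangular factor is nonsingular. To first order, and with their scaling, it gives their bound with the same constant and without the norm of the weighted pseudoinverse.

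\section{Introduction}\label{sec:intro}
Let $A\in\mathbb{R}^{m\times n}$, $m\geq n$, have full column rank, and let $D$ be symmetric positive definite, for instance a diagonal matrix of positive weights. The minimizer $x$ of $\|D^{1/2}(b-Ax)\|_2$ and the weighted residual $y=D(b-Ax)$ satisfy
\begin{equation}\label{eq:aug}
\Atld\begin{bmatrix}\alpha^{-1}y\\ x\end{bmatrix}=\begin{bmatrix}b\\0\end{bmatrix},
\qquad
\Atld=\begin{bmatrix}\alpha D^{-1}&A\\ A^T&0\end{bmatrix},
\end{equation}
for any scaling factor $\alpha>0$. One usually takes $\alpha$ comparable to $\sigma=\sigma_{\min}(A)=\|A^\dagger\|_2^{-1}$.

Iterative refinement on the augmented system goes back to Bj\"orck \cite{b67}. For $D=I$, Carson, Higham, and Pranesh \cite{chp20} compute the corrections by GMRES, preconditioned with a QR factorization obtained in a low precision $u_f$. Carson and Oktay \cite{co24} extend this approach to weighted problems, and the authors in \cite{gms24} extend it to equality constrained and generalized problems. The convergence guarantees depend on the condition number of the preconditioned matrix. The main theoretical result of \cite{co24} is a bound on this quantity for a left QR preconditioner, which we recall in Section~\ref{sec:gmres}.

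Section~\ref{sec:left} gives a short, self-contained proof of that bound. Assuming only the standard backward error bound for the factorization and a nonsingular triangular factor, we prove an exact inequality (Theorem~\ref{thm:main}) that implies the first-order result of \cite{co24}. The remaining sections are not needed for the proof. Section~\ref{sec:block} treats the second preconditioner of \cite{co24} for completeness, and Section~\ref{sec:examples} compares the bounds on small examples.

\section{GMRES-based approach and earlier bounds}\label{sec:gmres}
Householder QR factorization in precision $u_f$ returns an upper triangular $\Rhat\in\mathbb{R}^{n\times n}$ for which there is a $Q\in\mathbb{R}^{m\times n}$ with
\begin{equation}\label{eq:qr}
A+E=Q\Rhat,\qquad Q^TQ=I,\qquad \|E\|_F\leq\gam\|A\|_F,
\end{equation}
where $\gam=cmnu_f/(1-cmnu_f)$ for a small constant $c$ \cite[Theorem 19.4]{h02}. As in \cite{co24}, we take \eqref{eq:qr} as a hypothesis and assume that $\Rhat$ is nonsingular, which is necessary for the preconditioner
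\begin{equation}\label{eq:M}
M_l=\begin{bmatrix}\alpha D^{-1}&Q\Rhat\\ \Rhat^TQ^T&0\end{bmatrix}
\end{equation}
to be invertible. Write $\kappa_\infty(A)=\|A\|_\infty\|A^\dagger\|_\infty$ and
\[
\theta=\max(1,\|D\|_2,\|D^{-1}\|_2),\qquad \rho=\|(Q^TDQ)^{-1}Q^TD\|_2 .
\]
The result of Carson and Oktay \cite[eq.~(13)]{co24} is
\begin{equation}\label{eq:co}
\kappa_\infty(M_l^{-1}\Atld)\lesssim\left(1+2m\sqrt{n}\,\rho\,\theta\,\gam\,\kappa_\infty(A)\right)^2 .
\end{equation}
Here $\lesssim$ means that $\alpha\approx\sigma$ is replaced by $\sigma$ and that terms of order $u_f^2$ are ignored. The case $D=I$ is due to \cite[Sec.~3.1]{chp20}.

The derivation in \cite{co24} is the only one of \eqref{eq:co} that we know. It writes out $M_l^{-1}$, multiplies it by $\Atld-M_l$, bounds each of the four resulting blocks using $\rho$, and treats $\Atld^{-1}M_l$ by a first-order expansion. From \cite{chp20,co24} we keep the idea of comparing $M_l^{-1}\Atld$ with the identity, and the final conversion between norms.

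In place of the block computations we prove a stability estimate, \eqref{eq:stab} below, which serves for both $\Atld$ and $M_l$. Such estimates are classical in the theory of mixed finite elements \cite{brezzi74}, \cite[Theorem 4.2.3]{bbf13}, and we do not claim \eqref{eq:stab} as new. A close variant is \cite[Proposition 2.2]{gv12}, and the same constants follow from \cite[Theorem 2.4]{glm25}. These two papers work in the energy norm, as we do. They split the solution along the null space of the constraint and its complement and estimate the parts separately, whereas the argument below needs no splitting.

\section{Left QR Preconditioner}\label{sec:left}
\subsection{Proof of the bound}
Set
\begin{equation}\label{eq:omega}
s=\min\bigl(\sigma,\sigma_{\min}(\Rhat)\bigr),\qquad
\omega=\max\left(\frac{\sigma}{\alpha},\frac{\alpha\sigma}{s^2}\right).
\end{equation}
The factor $\omega$ accounts for the approximations made in \eqref{eq:co}; it equals $1$ when $\alpha=s=\sigma$.

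Let $K$ be either $\Atld$ or $M_l$, and let $B$ be its $(1,2)$ block, so that $\sigma_{\min}(B)\geq s$. Suppose that
\[
K\begin{bmatrix}p\\q\end{bmatrix}=\begin{bmatrix}f\\g\end{bmatrix},
\qquad\text{and put}\qquad v=\alpha D^{-1/2}p,\quad w=D^{1/2}Bq .
\]
The two block rows give $v+w=D^{1/2}f$ and $v^Tw=\alpha g^Tq$, and the definition of $\theta$ gives
\begin{equation}\label{eq:pq}
\alpha\|p\|_2\leq\sqrt{\theta}\,\|v\|_2,\qquad s\|q\|_2\leq\sqrt{\theta}\,\|w\|_2 .
\end{equation}
Let $z$ be the longer of $v$ and $w$. Since $(z-v)^T(z-w)=0$, the Cauchy--Schwarz inequality and \eqref{eq:pq} yield
\[
\|z\|_2^2=z^T(v+w)-v^Tw=z^TD^{1/2}f-\alpha g^Tq
\leq\sqrt{\theta}\,\|z\|_2\left(\|f\|_2+\frac{\alpha}{s}\|g\|_2\right).
\]
Hence, by \eqref{eq:pq} again,
\begin{equation}\label{eq:stab}
\max\bigl(\alpha\|p\|_2,\,s\|q\|_2\bigr)\leq\sqrt{\theta}\,\|z\|_2\leq\theta\left(\|f\|_2+\frac{\alpha}{s}\|g\|_2\right).
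\end{equation}
Taking $f=0$ and $g=0$ shows that $K$ is nonsingular. Taking a column of the identity as the right-hand side shows that every row $[p^T,\,q^T]$ of the symmetric matrix $K^{-1}$ satisfies
\begin{equation}\label{eq:row}
\|p\|_2+\|q\|_2\leq\theta\left(\frac1\alpha+\frac1s\right)\max\left(1,\frac{\alpha}{s}\right)\leq\frac{2\omega\theta}{\sigma}.
\end{equation}

Now let $\Etld=\Atld-M_l=-\left[\begin{smallmatrix}0&E\\E^T&0\end{smallmatrix}\right]$. The corresponding row of $K^{-1}\Etld$ has $1$-norm
\[
\|Eq\|_1+\|E^Tp\|_1\leq\sqrt{m}\,\|E\|_2\,\frac{2\omega\theta}{\sigma}\leq 2m\sqrt{n}\,\omega\,\theta\,\gam\,\kappa_\infty(A)\equiv\eta,
\]
because $\|E\|_2\leq\gam\|A\|_F\leq\gam\sqrt{m}\,\|A\|_\infty$ and $1/\sigma=\|A^\dagger\|_2\leq\sqrt{n}\,\|A^\dagger\|_\infty$. Thus both
\[
M_l^{-1}\Atld=I+M_l^{-1}\Etld\qquad\text{and its inverse}\qquad \Atld^{-1}M_l=I-\Atld^{-1}\Etld
\]
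have infinity norm at most $1+\eta$. We have proved the following.

\begin{theorem}\label{thm:main}
Let $A\in\mathbb{R}^{m\times n}$ have full column rank, let $D$ be symmetric positive definite, and let $\alpha>0$. If \eqref{eq:qr} holds with $\Rhat$ nonsingular, then $\Atld$ and $M_l$ are nonsingular and, with $\omega$ as in \eqref{eq:omega},
\begin{equation}\label{eq:main}
\kappa_\infty(M_l^{-1}\Atld)\leq\left(1+2m\sqrt{n}\,\omega\,\theta\,\gam\,\kappa_\infty(A)\right)^2 .
\end{equation}
\end{theorem}

To recover \eqref{eq:co}, put $\alpha=\sigma$ and $\varepsilon=\|E\|_2/\sigma=\mathcal{O}(u_f)$. For every $q$ we have $\|\Rhat q\|_2=\|(A+E)q\|_2\geq(1-\varepsilon)\sigma\|q\|_2$, so for $\varepsilon<1$,
\begin{equation}\label{eq:first}
1\leq\omega=(\sigma/s)^2\leq(1-\varepsilon)^{-2},\qquad\text{and therefore}\qquad \omega\gam=\gam+\mathcal{O}(u_f^2).
\end{equation}
Thus \eqref{eq:main} gives \eqref{eq:co} with $\rho$ replaced by $1$. This implies \eqref{eq:co} itself, because $(Q^TDQ)^{-1}Q^TD$ is a left inverse of $Q$ and hence $\rho\geq1$. Note that the higher order term in \eqref{eq:first} is independent of $D$, so the argument does not require $\theta u_f$ to be small.

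\subsection{Choice of the scaling factor}
Theorem~\ref{thm:main} covers every $\alpha>0$. A negative $\alpha$ gives nothing new, since changing its sign replaces each $K$ by $-JKJ$ with $J=\operatorname{diag}(I,-I)$, which leaves $\kappa_\infty(M_l^{-1}\Atld)$ unchanged.

The experiments in \cite{co24} use $\alpha=\sigma/\sqrt2$, and the constant is the same there: for all $\sigma/\sqrt{2}\leq\alpha\leq\sigma$, one may replace $\omega$ in \eqref{eq:main} by $(\sigma/s)^2$. It suffices to show that the left-hand side of \eqref{eq:row} is at most $2\theta\sigma/s^2$. A column of the identity has $f=0$ or $g=0$. If $f=0$, then \eqref{eq:stab} gives the bound $\theta(1/s+\alpha/s^2)\leq 2\theta\sigma/s^2$. If $g=0$, then $v^Tw=0$, so $\|v\|_2^2+\|w\|_2^2\leq\theta$, and \eqref{eq:pq} gives the bound $\theta(\alpha^{-2}+s^{-2})^{1/2}\leq\sqrt3\,\theta/s\leq 2\theta\sigma/s^2$.

\section{Block-diagonal Split Preconditioner}\label{sec:block}
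The authors in \cite{co24} also use $M_b=\operatorname{diag}(\alpha D^{-1},\hat C)$, with $\hat C$ symmetric positive definite, and quote the spectrum of the preconditioned matrix from \cite{r18}. That spectrum is well known, and it can be located by a polynomial identity in the spirit of \cite{mgw00}.

Let $\mu_1\geq\dots\geq\mu_n>0$ be the singular values of $\hat A=\alpha^{-1/2}D^{1/2}A\hat C^{-1/2}$. Then
\[
T=M_b^{-1/2}\Atld M_b^{-1/2}=\begin{bmatrix}I&\hat A\\ \hat A^T&0\end{bmatrix}
\qquad\text{satisfies}\qquad
T^2-T=\begin{bmatrix}\hat A\hat A^T&0\\0&\hat A^T\hat A\end{bmatrix}.
\]
For each eigenvalue $\lambda$ of $T$, the number $\lambda^2-\lambda$ is therefore $0$ or some $\mu_k^2$. Since $\Atld$ is nonsingular, $\lambda\neq0$, and so $\lambda=1$ or $\lambda=\frac12\bigl(1\pm\sqrt{1+4\mu_k^2}\bigr)$. As $T$ is symmetric and $\kappa_\infty(T)\leq(m+n)\kappa_2(T)$, we obtain
\begin{equation}\label{eq:block}
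\kappa_\infty(T)\leq(m+n)\,\frac{1+\sqrt{1+4\mu_1^2}}{\min\bigl(2,\ \sqrt{1+4\mu_n^2}-1\bigr)} .
\end{equation}

This agrees with \cite[eq.~(15)]{co24} when $\mu_n\leq\sqrt2$. In particular, it does so for the exact Schur complement $\hat C=\alpha^{-1}A^TDA$, where every $\mu_k$ equals $1$. The minimum with $2$ does not appear in \cite{co24}, but it is needed for general $\hat C$ because of the eigenvalue $1$. Indeed, for $\hat A=[\mu,\,0]^T$ we have $\kappa_\infty(T)>\mu$, while the bound without the minimum tends to $3$ as $\mu\to\infty$.

\section{Examples}\label{sec:examples}
We illustrate the roles of $\rho$, $\theta$, and $\omega$ by three examples that can be checked by hand. In each, $\alpha=\sigma=1$. The perturbations satisfy \eqref{eq:qr}, with $\gam$ treated as a parameter; we do not claim that a particular QR code produces them.

\subsection{Size of $\rho$}
Take $A=Q=(1+\theta^2)^{-1/2}[\theta,\,1]^T$, $\Rhat=1$, and $D=\operatorname{diag}(\theta^{-1},\theta)$ with $\theta\geq1$. Then $\|Q^TD\|_2=1$ and $Q^TDQ=2\theta/(1+\theta^2)$, so $\rho>\theta/2$, while $1\leq\kappa_\infty(A)\leq\sqrt2$ and $\omega=1$. For fixed $\gam>0$, the right-hand side of \eqref{eq:co} grows like $\theta^4$, and that of \eqref{eq:main} grows like $\theta^2$.

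\subsection{Dependence on $D$}
Take $A=[1,0,0]^T$, $E=[0,\delta,0]^T$ with $\delta=\gam>0$, and $D=\operatorname{diag}(\theta^{-1},\theta^{-1},\theta)$. For either choice of $K$, the last diagonal entry of $K^{-1}$ is $-(B^TDB)^{-1}=-\theta/\|B\|_2^2$, so the $(4,2)$ entry of $K^{-1}\Etld$ is $\theta\delta/\|B\|_2^2$. Together with \eqref{eq:main}, this gives
\[
\frac{\theta^2\delta^2}{1+\delta^2}\leq\kappa_\infty(M_l^{-1}\Atld)\leq(1+6\theta\delta)^2 .
\]
The exponent of $\theta$ in \eqref{eq:main} thus cannot be lowered under the hypotheses of Theorem~\ref{thm:main}.

\subsection{Higher order terms}
Take $m=n=1$, $A=D=Q=1$, $\Rhat=\delta\in(0,1)$, and $\gam=1-\delta$. Then
\[
M_l^{-1}\Atld=\frac1\delta\begin{bmatrix}1&0\\1-\delta^{-1}&1\end{bmatrix},\qquad \kappa_\infty(M_l^{-1}\Atld)=\delta^{-2},
\]
whereas the right-hand side of \eqref{eq:co} is less than $9$. Any exact version of \eqref{eq:co} based only on \eqref{eq:qr} must therefore contain a correction such as $\omega$.

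\section{Conclusion}
The augmented matrix and its left QR preconditioner have the same saddle point form, so one stability estimate controls both the preconditioned matrix and its inverse. For full rank $A$ and nonsingular $\Rhat$, this gives a short proof of the bound of Carson and Oktay, with the higher order terms made explicit and the factor $\rho$ removed. The dependence on the weights through $\theta$ remains, and its order cannot be improved using only the normwise backward error of the factorization.

\end{document}
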